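# Approximating the Cost of Bounded Degree Spanning Trees with One Orientation for All Bounds

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the MINIMUM BOUNDED DEGREE SPANNING TREE problem, each tree edge counts against the degree bounds of both its endpoints. If the graph is oriented and each edge counts only at its head, the problem becomes matroid intersection, and raising the bounds has diminishing returns. We ask how closely one orientation, chosen before the bounds are known, can follow the true optimum $\mathrm{opt}(B)$.

For every connected $n$-vertex graph with edge costs, we find in polynomial time an orientation whose optimum lies between $\mathrm{opt}(B+k)$ and $\mathrm{opt}(B)$ for all vectors $B$ of upper bounds, with $k=O(\log n/\log\log n)$. No constant suffices: on some graphs, every supermodular function with this property needs $k=\Omega(\sqrt{\log n}/(\log\log n)^{3/2})$. If costs are nonnegative and a fixed factor greater than one may be lost in cost, the best worst-case $k$ for an orientation is $\Theta(\alpha(n))$, where $\alpha$ is the inverse Ackermann function.

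## 1. INTRODUCTION

An instance of the MINIMUM BOUNDED DEGREE SPANNING TREE problem consists of a connected simple graph $G=(V,E)$ on $n\ge3$ vertices, costs $c:E\to\mathbb R$, and bounds $B\in\mathbb Z_{\ge0}^V$. Let $\mathrm{opt}(B)$ be the least cost of a spanning tree $T$ with $d_T(v)\le B_v$ for all $v$, or $\infty$ if there is none. For an integer $k\ge0$, let $B+k$ be obtained by raising every bound by $k$. Singh and Lau [13] proved that the value $\mathrm{lp}(B)$ of the standard linear relaxation satisfies
$$\mathrm{opt}(B+1)\le \mathrm{lp}(B)\le \mathrm{opt}(B).\tag{1}$$
So, up to a shift by one, the optimum is a convex function of the bounds.

Convexity does not say whether capacity at one vertex makes capacity at another more or less valuable. One might hope for *diminishing returns*: raising some bounds saves no more once other bounds have been raised. For a cost function $f$ this is supermodularity,
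$$f(B)+f(B')\le f(B\vee B')+f(B\wedge B').$$
It fails for $\mathrm{opt}$, because a cheap edge is useful only when both ends have room.

An orientation $D$ of $G$ removes this coupling. Let $\mathrm{opt}_D(B)$ be the least cost of a spanning tree in which each $v$ is the head of at most $B_v$ edges. Then $\mathrm{opt}_D\le\mathrm{opt}$, and $\mathrm{opt}_D$ is computed by weighted matroid intersection [4]. It is M$^\natural$-convex, the cost form of the gross substitutes property, and hence supermodular [12, Chapter 6]. Call $D$ a *$(\gamma,k)$-orientation* if
$$\mathrm{opt}(B+k)\le\gamma\cdot\mathrm{opt}_D(B)\quad\text{for every }B .$$

**QUESTION 1.1.** *Is there a constant $k$ such that every weighted graph has a $(1,k)$-orientation? Failing that, does some supermodular function always lie between $\mathrm{opt}(B+k)$ and $\mathrm{opt}(B)$?*

The answer to both parts is no, and the necessary shift is polylogarithmic.

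**THEOREM 1.2.** *There is a polynomial time algorithm which, given $G$ and $c$, returns a $(1,O(\log n/\log\log n))$-orientation.*

**THEOREM 1.3.** *For every large $n$ there is an $n$-vertex graph with nonnegative integer costs and the following property. If a supermodular function $f$ satisfies $\mathrm{opt}(B+k)\le f(B)\le\mathrm{opt}(B)$ for all $B$, then $k=\Omega(\sqrt{\log n}/(\log\log n)^{3/2})$.*

A small loss in cost reduces the shift greatly, and here we determine its order. Let $A_0(x)=x+1$ and $A_{q+1}(x)=A_q^{(x+1)}(x)$, where the superscript denotes iteration. Let $\alpha(n)$ be the least $q$ with $A_q(1)\ge n$.

**THEOREM 1.4.**

*(a) If $c\ge0$, the orientation of Theorem 1.2 is a $(1+\varepsilon,O(\alpha(n)/\varepsilon))$-orientation for every $\varepsilon\in(0,1]$.*

*(b) For every $\gamma\ge1$ and every $n$ there is an $n$-vertex graph with nonnegative costs in which every $(\gamma,k)$-orientation has $k\ge(\alpha(n)-4)/12$.*

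For each fixed $\gamma>1$, the optimal shift for orientations under nonnegative costs is therefore $\Theta(\alpha(n))$.

### 1.1 Techniques

By (1) and duality, it is enough to show that ignoring vertex prices at the tails of edges changes the cost of a minimum spanning tree only slightly. We first achieve this on average. Given weights on the vertices, we orient each edge toward its heavier end and bound the weighted average of the errors at the vertices. Multiplicative weights [2] then give a list of orientations that is good at every vertex on average. The error is an integral of matroid ranks, so a majority vote on each edge at most doubles it.

To bound the weighted error, we sort the vertices into levels by weight and compare the minimum spanning forests of the initial unions of levels. An exchange argument loses one unit of degree per level. When some cost may be lost, an argument from the analysis of path compression replaces the number of levels by $\alpha(n)$.

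Path compression also gives the matching lower bound: we turn a sequence of long compressions into a graph whose edge costs decrease with time. Theorem 1.3 uses a different construction, a chain of graphs of Ruzsa–Szemerédi type.

### 1.2 Related Work

Fürer and Raghavachari [6] obtained additive error one without costs. Könemann and Ravi [11] used vertex prices to treat costs. The closest precedent for our orientations is the algorithm of Goemans [8], which has additive error two. It orients the sparse support of an extreme point of the linear program and then applies matroid intersection. That orientation depends on $B$, as do the constraints dropped by Singh and Lau [13]. The only earlier guarantee we know for all $B$ at once is the obvious one: $k$ equal to the maximum out-degree, which is linear in $n$ for dense graphs.

The tree degrees on one side of a bipartite graph have an exact polymatroid structure; see Kálmán [9]. We know of no earlier study of Question 1.1 for general graphs.

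Lemma 4.1 is the pigeonhole argument behind Tarjan's analysis of set union [14]; it is also related to the interval chains of Alon et al. [1]. Lemma 5.1 is a form of Tarjan's lower bound construction. The nearly orthogonal shifts in Section 5.2 come from Fischer et al. [5], as developed by Goel, Kapralov and Khanna [7] and by Kapralov [10]. Two consecutive layers of our construction form a matching contractor in the sense of Assadi et al. [3]. We prove each of these ingredients in the form we need.

### 1.3 Organization

Section 2 gives the algorithm and reduces both upper bounds to one lemma. Sections 3 and 4 prove its two parts. Section 5 proves the lower bounds.

## 2. ORIENTATIONS BY MAJORITY VOTE

For a vector $x$, write $x(S)=\sum_{v\in S}x_v$. Let $E_\sigma$ be the set of edges of cost at most $\sigma$, and $E_\sigma(X)$ the set of those with both ends in $X$.

Let $\mathrm{rk}(A)$ be the size of a largest forest in $A\subseteq E$, and put $\mathrm{rk}(A\mid A')=\mathrm{rk}(A\cup A')-\mathrm{rk}(A')$. This is the rank of $A$ after contracting $A'$, and it does not increase as $A'$ grows. Let $\mathrm{mst}(w)$ be the minimum $w$-cost of a spanning tree. The greedy algorithm gives
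$$\mathrm{mst}(w)-\mathrm{mst}(w')=\int_{-\infty}^{\infty}\big(\mathrm{rk}\{e:w'_e\le\tau\}-\mathrm{rk}\{e:w_e\le\tau\}\big)\,d\tau.\tag{2}$$

For prices $\lambda\in\mathbb R_{\ge0}^V$, let $\lambda^{\rm sum}$ and $\lambda^{\max}$ assign to each edge the sum and the maximum of the prices of its ends. Given an orientation, let $\lambda^{\rm head}$ assign the price of its head.

**DEFINITION 2.1.** Let $r\in\mathbb R_{\ge0}^V$. An orientation has *loss at most $r$* if, for all $\lambda\ge0$,
$$\mathrm{mst}(c+\lambda^{\max})-\mathrm{mst}(c+\lambda^{\rm head})\le r\cdot\lambda .$$
It has *leak at most $r$* if, for all $\sigma\in\mathbb R$ and $S\subseteq V$,
$$\mathrm{rk}\big(\{e\in E_\sigma:\mathrm{tail}(e)\in S\}\ \big|\ E_\sigma(V\setminus S)\big)\le r(S).$$
A number in place of $r$ stands for a constant vector.

For $p\in\mathbb R_{>0}^V$, let $D_p$ orient each edge toward the end with larger $p$, breaking ties arbitrarily. The following key lemma is proved in Sections 3 and 4.

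**LEMMA 2.2.** *There are positive integers $\kappa=O(\log n/\log\log n)$ and $\kappa'=O(\alpha(n))$, depending only on $n$, such that for every $p$ one can compute in polynomial time integer vectors $r,r'\in[0,2n]^V$ with these properties.*

*(a) $D_p$ has loss at most $r$, and $p\cdot r\le\kappa\,p(V)$.*

*(b) $D_p$ has leak at most $r'$, and $p\cdot r'\le\kappa'p(V)$.*

We first deduce the upper bounds from it.

**LEMMA 2.3.** *Let $K\ge0$ be an integer. An orientation with loss at most $K$ is a $(1,K+2)$-orientation. If $c\ge0$, an orientation with leak at most $K$ is a $(1+\varepsilon,\lceil(1+1/\varepsilon)K\rceil+2)$-orientation for every $\varepsilon>0$.*

PROOF. Suppose that, for some integer $K'$ and all $\lambda\ge0$,
$$\mathrm{mst}(c+\lambda^{\max})\le\mathrm{mst}(\gamma c+\lambda^{\rm head})+K'\lambda(V).\tag{3}$$
Every tree $T$ has $\sum_{uv\in T}\min(\lambda_u,\lambda_v)\le\lambda(V)$: root it and charge each edge to its child end. Hence $\mathrm{mst}(c+\lambda^{\rm sum})\le\mathrm{mst}(c+\lambda^{\max})+\lambda(V)$. Evaluating the right side of (3) at a tree attaining $\mathrm{opt}_D(B)$ gives
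$$\mathrm{mst}(c+\lambda^{\rm sum})-\lambda\cdot(B+K'+1)\le\gamma\,\mathrm{opt}_D(B).$$
By duality, the supremum of the left side over $\lambda\ge0$ is $\mathrm{lp}(B+K'+1)$. By (1), $D$ is a $(\gamma,K'+2)$-orientation. This proves the first statement.

For the second, we verify (3) with $\gamma=1+\varepsilon$ using (2). Let
$$M=\{e:c_e+\lambda_e^{\max}\le\tau\},\qquad A=\{e:\gamma c_e+\lambda_e^{\rm head}\le\tau\}.$$
Both sets are empty for $\tau<0$. For $\tau\ge0$, put $\sigma=\tau/\gamma$ and $S=\{v:\lambda_v>\varepsilon\sigma\}$. Then $M\supseteq E_\sigma(V\setminus S)$.

An edge $e\in A\setminus M$ has $c_e\le\sigma$ and $c_e+\lambda_{\mathrm{tail}(e)}>\tau$, so its tail is in $S$. Thus
$$\mathrm{rk}(A)-\mathrm{rk}(M)\le\mathrm{rk}(A\setminus M\mid M)\le K|S|.$$
Finally, the integral of $|S|$ over $\tau\ge0$ is $(1+1/\varepsilon)\lambda(V)$. ∎

**LEMMA 2.4.** *Suppose $D$ agrees on each edge with at least half of the orientations $D_1,\dots,D_R$. If each $D_i$ has loss at most $r_i$, then $D$ has loss at most $\frac2R\sum_i r_i$. The same holds for leak.*

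PROOF. If each edge of $A$ lies in at least half of the sets $A^1,\dots,A^R$, then for any $M$,
$$\mathrm{rk}(A\mid M)\le\frac2R\sum_i\mathrm{rk}(A^i\mid M).$$
Indeed, take a largest subset of $A$ that is a forest after contracting $M$. On average, $A^i$ contains at least half of it.

This applies directly to leak. For loss, the integrand in (2) is $\mathrm{rk}(A\mid M)$, where $A=\{e:c_e+\lambda^{\rm head}_e\le\tau\}$ and $M=\{e:c_e+\lambda_e^{\max}\le\tau\}\subseteq A$. The set $M$ does not depend on the orientation, so we apply the inequality for each $\tau$ and integrate. ∎

> **Orientation Algorithm**
> 1. Set $p_v\leftarrow1$ for all $v$, and $R\leftarrow2n\lceil\ln n\rceil$.
> 2. For $i=1,\dots,R$:
>    - (a) Let $D_i=D_p$, and compute $r_i,r_i'$ by Lemma 2.2.
>    - (b) Let $s_i=\frac12(r_i/\kappa+r_i'/\kappa')$. Multiply each $p_v$ by $1+s_i(v)/(2n)$.
> 3. Give each edge a direction that it has in at least half of the $D_i$.
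>
> **Figure 1**

**Proof of Theorems 1.2 and 1.4(a).** Run the algorithm in Figure 1. In each round $p\cdot s_i\le p(V)$, so $p(V)$ grows by a factor of at most $1+1/(2n)$. Since $1+x\ge2^x$ on $[0,1]$, the final weights satisfy
$$2^{\sum_i s_i(v)/(2n)}\le p_v\le n\,e^{R/(2n)}\le e^{R/n}.$$
Hence $\sum_i s_i(v)\le3R$ for every $v$. By Lemma 2.4, the output has loss at most $12\kappa$ and leak at most $12\kappa'$. Now apply Lemma 2.3. ∎

## 3. A $+O(\log n/\log\log n)$ ORIENTATION

In this section we prove Lemma 2.2(a). Scale $p$ so that its largest entry is $n$, and fix an integer $\rho\ge4$. The *level* of $v$ is $\ell(v)=\lfloor\log_\rho\max(p_v,1)\rfloor$. Levels lie between $0$ and $L=\lfloor\log_\rho n\rfloor$. In $D_p$, the head of each edge has level at least that of its tail.

Let $N_j$ count the vertices of level at least $j$. Then
$$p_v\le\rho^{\ell(v)+1},\qquad\sum_j\rho^jN_j\le\tfrac43\,(p(V)+n)\le3p(V).\tag{4}$$

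Order the edges by increasing cost, breaking ties once and for all. Let $V_t$ be the set of vertices of level at most $t$, and let $F_t$ be the minimum spanning forest of $G[V_t]$ in this order. We use two standard facts.

- **(F1)** If $s\le t$, every edge of $F_t$ with both ends in $V_s$ belongs to $F_s$.
- **(F2)** The ends of any path $P$ in $G[V_t]$ are joined in $F_t$ by a path with no edge later than the latest edge of $P$.

For $j\le t$, let $H(j,t)$ be the union of the paths in $F_t$ whose two ends have level at least $j$. Write $H_j=H(j,j)$. These paths may be long, but they overlap heavily.

**LEMMA 3.1.** *Let $a\le j\le t$. The vertices of level $a$ have total degree at most $2^{j-a+1}N_j$ in $H(j,t)\setminus(H_0\cup\dots\cup H_{j-1})$.*

PROOF. Let $i\le j$, and let $P$ be a path of $F_t$ whose interior vertices have level less than $i$. Count the pairs $(v,e)$ in which $v$ is an interior vertex of level $a$ and $e$ is an edge of $P$ at $v$ outside $H_0\cup\dots\cup H_{i-1}$. We show by induction on $i$ that there are at most $2^{i-a}$.

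There are none if $i\le a$. Let $i>a$. If no interior vertex has level $i-1$, induction applies directly. Otherwise, consider the first and last interior vertices of level $i-1$. By (F1), the subpath between them lies in $H_{i-1}$. If $a=i-1$, at most two pairs remain. If $a<i-1$, apply induction to the two outer subpaths.

Now call the vertices of level at least $j$ terminals. Root each component of $H(j,t)$ at a terminal. From every other terminal, walk toward the root until the next terminal. All leaves are terminals, so these at most $N_j$ paths cover $H(j,t)$. Each contributes at most $2^{j-a}$ to the total degree if $a<j$, and at most $2$ if $a=j$. ∎

**Proof of Lemma 2.2(a).** Let $H=\bigcup_jH_j$ and $r(v)=d_H(v)+L+1$. No edge of $H_j$ meets a vertex of level above $j$. By Lemma 3.1 and (4),
$$\sum_vp_vd_H(v)\le\sum_a\rho^{a+1}\sum_{j\ge a}2^{j-a+1}N_j\le4\rho\sum_j\rho^jN_j\le12\rho\,p(V).$$
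Take $\rho=\max(4,\lceil\sqrt{\log n}\,\rceil)$. Then $\kappa=12\rho+L+1$ has the required order.

To bound the loss, let $T$ be a minimum spanning tree for $c+\lambda^{\rm head}$. Let $T'$ be the minimum spanning tree of $T\cup H$ in our fixed order, so that $c(T')\le c(T)$.

Suppose $T'\setminus H$ has two edges $vu,vu'$ with tail $v$ and with heads of the same level $j$. Let $e$ be the later one. The path $uvu'$ lies in $G[V_j]$. By (F2), $H_j$ joins $u$ to $u'$ by edges earlier than $e$. Then $e$ is the latest edge on a cycle of $T\cup H$, contrary to $e\in T'$.

So each $v$ is the tail of at most $L+1$ edges of $T'\setminus H$. Hence $d_{T'}(v)$ exceeds the number of edges of $T$ with head $v$ by at most $r(v)$. It follows that
$$\mathrm{mst}(c+\lambda^{\max})\le c(T')+\sum_v\lambda_vd_{T'}(v)\le\mathrm{mst}(c+\lambda^{\rm head})+r\cdot\lambda.\qquad∎$$

## 4. A $+O(\alpha(n)/\varepsilon)$ ORIENTATION

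We now prove Lemma 2.2(b). Keep the notation of Section 3 with $\rho=4$, and write $\alpha=\alpha(n)$. The term $L+1$ arose because $H$ only joins vertices of equal level. We will also use forests $H(j,t)$ with $t>j$, for a sparse set of pairs $(j,t)$.

### 4.1 Choosing the forests

For an integer $x\ge0$, let
$$C(x)=\{A_q^{(s)}(x):0\le q<\alpha,\ 0\le s\le x+1\}.$$
Then $x\in C(x)$ and $|C(x)|\le\alpha(x+2)$.

**LEMMA 4.1.** *Let $1\le x_1<\dots<x_m<n$ be integers, with $m\ge\alpha+2$. Then for some $i<m$, the set $C(x_i)$ meets the interval $[x_{i+1},x_m]$.*

PROOF. Label each $i<m$ with the largest $q$ such that $A_q(x_i)\le x_{i+1}$. The labels lie in $\{0,\dots,\alpha-1\}$, so two indices $i<i'$ have the same label $q$.

Let $s\ge1$ be least with $A_q^{(s)}(x_i)\ge x_{i+1}$. Since $A_{q+1}(x_i)>x_{i+1}$, we have $s\le x_i+1$. Also
$$A_q^{(s)}(x_i)\le A_q(x_{i+1})\le A_q(x_{i'})\le x_{i'+1}\le x_m.\qquad∎$$

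Call a pair $(j,t)$ with $j\le t\le L$ an *$a$-window* if $t-b\in C(j-b)$ for some integer $b\in[a,j]$. Three properties are immediate:

- The pair $(j,j)$ is an $a$-window whenever $a\le j\le L$.
- An $a$-window is an $a'$-window for every $a'\le a$.
- At most $\alpha(j-a+2)^2$ of the $a$-windows have first entry $j$.

An edge at $v$ is *protected at $v$* if it lies in $H(j,t)$ for some $\ell(v)$-window $(j,t)$. Let $\pi(v)$ count these edges, and set $r'(v)=\pi(v)+\alpha+2$.

**LEMMA 4.2.** *We have $p\cdot r'=O(\alpha)\,p(V)$.*

PROOF. For an edge protected at a vertex of level $a$, choose a window $(j,t)$ protecting it with $j$ least. The edge lies outside $H_0\cup\dots\cup H_{j-1}$. By Lemma 3.1 and (4),
$$p\cdot\pi\le\sum_a4^{a+1}\sum_{j\ge a}\alpha(j-a+2)^2\,2^{j-a+1}N_j\le24\alpha\,p(V)\sum_{d\ge0}\frac{(d+2)^2}{2^d}.\qquad∎$$

### 4.2 A counting argument

It remains to show that $D_p$ has leak at most $r'$. Fix $\sigma$ and $S$. A *part* is a component of the graph $(V\setminus S,E_\sigma(V\setminus S))$. Its *level* is the highest level of its vertices.

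A part is *exposed* if some edge of $E_\sigma$ has its head in the part and its tail in $S$. The rank in Definition 2.1 is at most $|S|$ plus the number of exposed parts.

A part is *paid* if some edge joins it to a vertex $v\in S$ and is protected at $v$. There are at most $\pi(S)$ paid parts. It therefore suffices to show that at most $(\alpha+1)|S|$ exposed parts are unpaid.

**CLAIM 4.3.** *Let $(j,t)$ be an $a$-window. Let $Q$ be a component of $(V_t,E_\sigma(V_t))$ in which all vertices of $S$ have level at most $a$. If a part $K$ contains some but not all of the vertices of $Q$ of level at least $j$, then $K$ is paid.*

PROOF. Take two such vertices, $z\in K$ and $z'\notin K$. By (F2), their path in $F_t$ uses only edges of $E_\sigma$, so it stays in $Q$. It also lies in $H(j,t)$.

Its first vertex $v$ outside $K$ belongs to $S$, so $\ell(v)\le a$. Thus $(j,t)$ is an $\ell(v)$-window, and the edge by which the path reaches $v$ is protected at $v$. ∎

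For an unpaid exposed part $K$ of level $j$, let $Q(K)$ be the component of $(V_j,E_\sigma(V_j))$ containing it. The tail of an edge exposing $K$ has level at most $j$, so $Q(K)$ meets $S$. Assign $K$ to a vertex of highest level in $Q(K)\cap S$.

**CLAIM 4.4.** *Each $v\in S$ is assigned at most $\alpha+1$ parts.*

PROOF. Let $a=\ell(v)$. Let $K_1,\dots,K_m$ be the parts assigned to $v$, with levels $a\le j_1\le\dots\le j_m$. The sets $Q(K_i)$ all contain $v$, so they are nested. None of them contains a vertex of $S$ of level above $a$.

If $j_1=a$, then $Q(K_1)$ contains the vertex $v\notin K_1$ of level $a$. Claim 4.3 with window $(a,a)$ shows that $K_1$ is paid. Similarly, if $j_i=j_{i+1}$, the window $(j_i,j_i)$ shows that $K_i$ is paid. Hence $a<j_1<\dots<j_m$.

Suppose $m\ge\alpha+2$. Lemma 4.1, applied to the numbers $j_i-a$, gives an $a$-window $(j_i,t)$ with $j_{i+1}\le t\le j_m$. The component of $(V_t,E_\sigma(V_t))$ containing $v$ contains $K_i$ and $K_{i+1}$, and lies inside $Q(K_m)$. By Claim 4.3, $K_i$ is paid, a contradiction. ∎

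This proves Lemma 2.2(b). Computing $r$ and $r'$ requires only the forests $F_t$ and Ackermann values up to $L$, so it takes polynomial time. The entries are at most $2n$, since degrees are less than $n$ and $L+1,\ \alpha+2\le n$.

**REMARK 4.5.** When all costs are zero, a constant suffices. Orient each edge toward its ancestor end in a depth-first search tree. Every exposed part then contains the parent of a vertex of $S$, so the leak is at most $2$. Lemma 2.3 with $\varepsilon=2$ gives $k=5$, and the cost factor is immaterial.

## 5. LOWER BOUNDS

### 5.1 Path compression

We prove Theorem 1.4(b). Consider a rooted tree with tokens on some non-root vertices, and allow two operations.

- *Compress* at a vertex $z$ holding a token. Remove the token, record the set of non-root vertices on the path from $z$ to the root, and make all of them children of the root.
- *Double.* Take two copies of the tree, with their tokens and records, and make the two old roots children of a new root.

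Neither operation creates an ancestor relation between existing vertices or their copies.

**LEMMA 5.1** (after Tarjan [14]). *Let $q\ge1$. Starting from any rooted tree with $s$ tokens, one can remove all tokens, using at most $A_{2q}(s)$ doublings, so that every record has at least $q$ vertices.*

PROOF. We use induction on $q$ and then on $s$. Let $e(q,s)$ be the number of doublings used. None are needed if $q=1$ or $s=0$.

Otherwise, set aside one token, on a vertex $z$. Remove the others using $x=e(q,s-1)$ doublings, and double once more. The remaining tokens lie on the $2^{x+1}$ copies of $z$. No copy is an ancestor of another, and none is a child of the root.

For each copy, put an auxiliary token on its parent. Take a sequence that removes the auxiliary tokens with records of size at least $q-1$. None of its records contains a copy of $z$, so these copies keep their parents.

Modify this sequence by starting each compression at the child holding the corresponding real token. The record gains one vertex. The only other change is that this child moves below the root, with a subtree containing no further tokens. Later records are therefore unaffected. We obtain
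$$e(q,s)=x+1+e(q-1,2^{x+1}).$$

Let $A=A_{2q-2}$. Then $A(y)\ge A_2(y)=2^{y+1}(y+1)-1$, which is at least each of $2^y$, $4y$ and $y+1$. By induction, $e(q,s)\le2A(2^{x+1})\le A^{(4)}(x)$. Therefore
$$e(q,s)\le A^{(4s)}(0)\le A_{2q-1}(4s)\le A_{2q-1}^{(2)}(s)\le A_{2q}(s).\qquad∎$$

We may assume $\alpha(n)\ge5$. Put $m=\lfloor(\alpha(n)-3)/2\rfloor$. Start with a root and two leaves, put $m$ tokens on each leaf, and apply Lemma 5.1 with $q=m$. Suppose $h-1$ doublings occur. The final tree has a vertex set $U$ of size $2^{h+1}-1$ and carries $m2^h$ records.

Number the compressions $1,\dots,P$. Let $Y_t$ be the set of final copies of the record made by compression $t$. Let $Z_t\subseteq U$ consist of the copies of the root at that time and all vertices created later. Then $|Z_t|=2|Y_t|-1$.

Just after compression $t$, consider the subtrees hanging from the root. Call their final copies *$t$-branches*. They partition $U\setminus Z_t$, and:

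- **(B1)** The vertices of the records in $Y_t$ all lie in different $t$-branches.
- **(B2)** A record made after time $t$ meets at most one $t$-branch, because it is a chain of ancestors.

Build a graph on $U$ by adding one vertex for each record. A record in $Y_t$ is joined to its members by edges of cost $W^{P-t}$, where $W>\gamma n$. Add an apex $o$, joined to all vertices at cost zero. This makes $(m+2)2^h$ vertices.

This number is less than $n$. Indeed, $A_q(1)\ge q+2$, so $x=A_{2m+1}(1)\ge A_{2m}(2m+2)$ is at least $h$ and at least $m+2$. Hence
$$(m+2)2^h\le A_2(x)\le A_{2m+2}(1)<n.$$
Add leaves at $o$, at cost zero, to reach $n$ vertices.

**Proof of Theorem 1.4(b).** Let $D$ be a $(\gamma,k)$-orientation. We claim that for every $\sigma=W^{P-t}$ and every $S$,
$$\mathrm{rk}\{e\in E_\sigma:\mathrm{head}(e)\notin S\}-\mathrm{rk}\,E_\sigma(V\setminus S)\le k|S|.\tag{5}$$
Let $\beta$ be the first rank. Extend a forest attaining it to a spanning tree $T\subseteq E_\sigma$, and let $B$ be the in-degree vector of $T$. Then $B(S)=n-1-\beta$.

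Since $\mathrm{opt}(B+k)\le\gamma n\sigma<W\sigma$, some spanning tree inside $E_\sigma$ obeys the bounds $B+k$. At least $\beta-k|S|$ of its edges avoid $S$. This proves (5).

Suppose $k<m/6$. Apply (5) with $t=1$ and $S=U\cup\{o\}$. At most $k2^{h+1}$ records are the head of any edge, which is fewer than half of all records. So for some $t$, at least half of the records in $Y_t$ are the tail of all their edges.

Apply (5) with this $t$ and $S=Y_t\cup Z_t\cup\{o\}$. By (B2), each component of $E_\sigma(V\setminus S)$ meets at most one $t$-branch. By (B1), the left side of (5) is then at least $m|Y_t|/2$. The right side is $3k|Y_t|$, a contradiction. Thus $k\ge m/6\ge(\alpha(n)-4)/12$. ∎

### 5.2 Supermodular functions

We prove Theorem 1.3. Fix $m\ge2$, and put $b=\lceil\log_2(2m^3)\rceil$.

An *$i$-system* consists of a set $X$, a partition of $X$ into $4^{bi}$ *groups*, and maps $\varphi_j:X\to U_j$ for $1\le j\le i$. We require the following for every $j$ and every group $Y$.

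- **(S1)** We have $|U_j|=|X|/4^{bj}$, and $\varphi_j$ is injective on $Y$.
- **(S2)** The set
$$Z_j(Y)=\{\varphi_j(x'):x'\notin Y,\ \varphi_l(x')\in\varphi_l(Y)\text{ for some }l<j\}$$
has size at most $2^{-b}|Y|$.

By (S1), every group has size exactly $|U_i|$.

**LEMMA 5.2.** *There is an $m$-system with $\log|X|=O(m^2\log^3m)$.*

PROOF. Let $w=2bm$. A word of length $w$ over 64 letters agrees in more than $w/3$ positions with at most $2^w64^{2w/3}=32^w$ words. Choosing words greedily and encoding letters as unit vectors gives $2^w$ vectors $u_t\in\{0,1\}^{64w}$ with
$$\langle u_t,u_t\rangle=w,\qquad\langle u_t,u_{t'}\rangle\le w/3\quad(t\ne t').$$

Let $\Gamma=(\mathbb Z_{4w}^{64w})^b$. For $y=(y_1,\dots,y_b)\in\Gamma$, define $\mathrm{cell}_t(y)\in\mathbb Z_4^b$ to have entries $\lfloor(\langle y_s,u_t\rangle\bmod4w)/w\rfloor$. Its fibres, the *$t$-cells*, divide $\Gamma$ into $4^b$ equal parts.

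For $a\in J=\{0,1,2,3\}^b$, write $a\otimes u_t=(a_1u_t,\dots,a_bu_t)$. Then
$$\mathrm{cell}_t(y+a\otimes u_t)=\mathrm{cell}_t(y)+a,\tag{6}$$
$$\mathrm{cell}_t(y+a\otimes u_{t'})\in\mathrm{cell}_t(y)+\{0,1\}^b\quad(t'\ne t).\tag{7}$$

For a 1-system, take $X=J$, singleton groups, and a single point $U_1$. Given an $i$-system with $i<m$, number its groups $Y_1,Y_2,\dots$; there are at most $2^w$. Let $t(x)$ be the index of the group containing $x$.

On $X'=X\times\Gamma\times J$, define
$$\varphi'_j(x,y,a)=(\varphi_j(x),y,a)\in U_j\times\Gamma\times J\qquad(j\le i),$$
$$\varphi'_{i+1}(x,y,a)=(\varphi_i(x),\ y+a\otimes u_{t(x)})\in U_i\times\Gamma.$$
The new groups are the sets $Y'=Y_t\times C\times J$, where $C$ is a $t$-cell.

The sizes in (S1) are correct, and $\varphi_j'$ is injective on $Y'$ for $j\le i$. On $Y'$, the first coordinate of $\varphi'_{i+1}$ determines $x$. By (6), the second determines $a$, and hence $y$. This proves (S1).

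For (S2), suppose $(x',y,a)\notin Y'$ has its image under $\varphi'_l$ in $\varphi'_l(Y')$, for some $l\le i$. Then $y\in C$, so $x'\notin Y_t$. For $j\le i$ this gives $Z_j(Y')\subseteq Z_j(Y_t)\times C\times J$.

By (7), the second coordinate of $\varphi'_{i+1}(x',y,a)$ lies in one of $2^b$ fixed $t$-cells. Hence $|Z_{i+1}(Y')|\le2^{-b}|U_i||\Gamma|=2^{-b}|Y'|$.

After $m-1$ steps we have $|X|=4^{bm}|\Gamma|^{m-1}$, and $\log|\Gamma|=64wb\log(4w)=O(m\log^3m)$. ∎

Take this system, and let $U$ be the disjoint union of the sets $U_j$. Form a graph on $X\cup U$ by joining each $x$ to $\varphi_j(x)$ at cost $m-j$, for $j=1,\dots,m$. Add an apex $o$, joined to all vertices at cost $m$.

Let $f$ be supermodular with $\mathrm{opt}(B+k)\le f(B)\le\mathrm{opt}(B)$. For $S\subseteq X\cup U$, let $B^S$ equal $1$ on $S$ and $n$ elsewhere. Then $g(S)=f(B^S)$ is a supermodular set function. It is finite, because the star at $o$ obeys every $B^S$.

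**LEMMA 5.3.** *For each group $Y$, with $Z=\bigcup_jZ_j(Y)$,*
$$g(Z\cup Y)-g(Z)\ge(m-k-1)|Y|-m(k+3)|Z|.$$

PROOF. Let $\mu$ be the minimum cost of a spanning tree of $G-Z$. Attaching $Z$ to the apex gives $g(Z)\le\mu+m|Z|$.

Call the edges between $Y$ and $U\setminus Z$ *critical*. By (S1) there are at least $m|Y|-|Z|$ of them. Consider a critical edge $xu$ with $u=\varphi_j(x)$, and let $K=\{u\}\cup(\varphi_j^{-1}(u)\setminus\{x\})$.

Every $x'\in K\cap X$ is outside $Y$, so $\varphi_l(x')\in Z$ for all $l>j$. Thus $xu$ is the only edge of $G-Z$ of cost at most $m-j$ leaving $K$. Each critical edge of cost $\sigma$ is therefore a bridge of $E_\sigma(V\setminus Z)$.

A spanning tree $T$ of $G-Z$ costs $\sum_{\sigma=0}^{m-1}|T\setminus E_\sigma|$, and a minimum spanning tree minimizes every term. Each omitted critical edge of cost $\sigma$ raises the least possible value of term $\sigma$ by one. Hence $c(T)$ is at least $\mu$ plus the number of critical edges that $T$ omits.

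Now let $T^*$ be a spanning tree of $G$ obeying $B^{Z\cup Y}+k$. Delete $Z$, and reconnect with at most $(k+1)|Z|$ apex edges. The resulting tree contains at most $(k+1)|Y|$ critical edges. So
$$c(T^*)+m(k+1)|Z|\ge\mu+(m-k-1)|Y|-|Z|.$$
Since $g(Z\cup Y)\ge\mathrm{opt}(B^{Z\cup Y}+k)$, the lemma follows. ∎

**Proof of Theorem 1.3.** Suppose $k\le m-2$. Starting from $U$, add the groups one at a time. By supermodularity, adding $Y$ increases $g$ by at least $g(Z\cup Y)-g(Z)$. Since $|Z|\le m2^{-b}|Y|$, Lemma 5.3 gives
$$g(U\cup X)-g(U)\ge\big(1-m^2(m+1)2^{-b}\big)|X|.$$

On the other hand, $g(U\cup X)\le m(n-1)$. Every edge avoiding $U$ costs $m$, so $g(U)\ge m(n-1)-m(k+1)|U|$. Since $|U|\le2^{-b}|X|$, we get
$$g(U\cup X)-g(U)\le m(m-1)2^{-b}|X|.$$
Together these imply $2^b\le m^3+2m^2-m<2m^3$, contrary to the choice of $b$.

Thus $k\ge m-1$, on a graph with $\exp(O(m^2\log^3m))$ vertices. For a given large $n$, take the largest $m$ for which the graph fits, and add leaves of cost zero at the apex. The optimal values used above are unchanged, and $m=\Omega(\sqrt{\log n}/(\log\log n)^{3/2})$. ∎

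## 6. CONCLUDING REMARKS AND OPEN QUESTIONS

The algorithm in Figure 1 only compares costs. Its output therefore serves every cost function consistent with the same order of the edges, as well as every vector of bounds.

Supermodularity also allows some optimization over the bounds that convexity alone does not. Suppose the bound at each $v$ can be lowered from $B_v$ to $B'_v$ at price $w_v$, where $\mathrm{opt}(B')<\infty$. Let $B[S]$ be the result of doing so on $S$. Submodular minimization finds a set $S$ maximizing $\mathrm{opt}_D(B[S])-w(S)$ in polynomial time. For the orientation and the value of $k$ in Theorem 1.2, this set satisfies
$$\mathrm{opt}(B[S])-w(S)\ \ge\ \max_{S'}\big(\mathrm{opt}(B[S']+k)-w(S')\big).$$

Two questions remain open. First, Theorems 1.2 and 1.3 do not match: with no loss in cost, we know only that the exponent of $\log n$ lies between $1/2$ and $1$. Second, Theorem 1.4(b) concerns orientations only. We do not know whether some other supermodular function achieves a constant shift when a factor $1+\varepsilon$ may be lost in cost.
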